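# Decoding Insertions/Deletions in Polynomial Time by Reordering Constant-Rate Reed–Solomon Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study efficient decoding of Reed–Solomon (RS) codes from insertions and deletions. The known reduction to list recovery corrects $t$ adversarial errors in an $[n,k]$ code when $tk=O(n)$, and it reaches dimension about $\sqrt n$ on random channels. We show that suitable orderings of the evaluation points remove both restrictions.

First, there are absolute constants $R_0,\delta>0$ with the following property. For large $n$ and every field of size $n<q\le 2n$, a randomized ordering of $n$ fixed points gives, with high probability, an RS code of rate $R_0$ that is decodable in deterministic polynomial time from any $\delta n$ adversarial insertions and deletions. This includes the primitive length $n=q-1$. The constants are small, and the tradeoff is far from the half-Singleton bound.

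Second, for uniformly random messages, RS codes over fields of size $n^{O(1)}$ with locally permuted evaluation points approach the capacity of the deletion channel and of the Davey–MacKay channel under polynomial-time decoding. Here the exponents in the field size and running time depend on the channel and on the gap to capacity.

Both decoders interpolate an algebraic relation from the unsynchronized received word and use it as a local test that restores synchronization.

## I. Introduction

A code that corrects substitutions and erasures can rely on every symbol arriving at a known position. Insertions and deletions (insdel errors, for short) take this away: one error shifts all the symbols after it. The usual remedy is to attach positional information to the symbols. With the synchronization strings of Haeupler and Shahrasbi [1], this costs an arbitrarily small amount of rate, but the resulting code is not linear.

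Reed–Solomon (RS) codes have no room for such information, because any $k$ symbols of an $[n,k]$ RS code can take arbitrary values. Nevertheless, they can be excellent insdel codes. A linear code corrects at most $n-2k+1$ insdel errors, which is the half-Singleton bound [2]. RS codes attain this bound over large fields [3] and approach it over fields of linear size [4]. Orderings of full-length codes are studied in [5], [6]. Efficient decoding was posed as an open problem in both [3] and [4].

Much less is known about that problem. Singhvi [7] treats $k=2$. Fan, Kuijper and Zhu [8] reach the half-Singleton bound in time $O(n^{k+3})$ for fixed $k$. For growing $k$, Banerjee, Con, Wachter-Zeh and Yaakobi [9] reduce insdel decoding to list recovery. Their decoder corrects $t$ adversarial errors in any RS code of sufficient edit distance when $tk=O(n)$. On the deletion channel and the Davey–MacKay channel [10], it list decodes for $k=O(n^{1/2-0.001})$. At a constant error rate, the reduction produces input lists of size $\Theta(n)$ in the adversarial model and about $\sqrt n$ in the random one. The recent algorithms for RS codes at list-decoding capacity [11], [12] do not close this gap, since their polynomial running times are proved for input lists of constant size.

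In this paper, we decode RS codes of constant rate from a constant fraction of insdel errors, in polynomial time and over small fields. The starting point is that, although the code has no local structure, each codeword does. The values of a message polynomial at $\log n$ nearby points of a geometric progression satisfy an algebraic relation. This relation depends on the message but not on the location, and it can be interpolated without knowing where the received symbols came from.

Solving the relation for the message by enumerating $\log n$ field elements would take quasi-polynomial time, and we never solve it. Instead, we use it to test whether a short run of symbols was evaluated in progression order. A random ordering of the points turns the outcomes of this test into positional information. A classical RS decoder then finishes the job.

### A. Preliminaries

Throughout, $n$ is sufficiently large, $q$ is a prime power with $n<q\le 2n$, and $\gamma$ is a primitive element of $\mathbb F_q$. We set $s=\lceil\log_2 n\rceil$. The alphabet is $\Sigma=\mathbb F_{q^M}$ for a constant $M$, and we identify it with $\mathbb F_q^M$ through a fixed basis. A polynomial in $\Sigma[X]$ is then an $M$-tuple of polynomials over $\mathbb F_q$, and evaluation at a point of $\mathbb F_q$ is coordinatewise.

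For a word $\boldsymbol y$ and a set $U$ of positions, $\boldsymbol y_U$ is the corresponding subsequence. We write $\mathrm{LCS}$ for the length of a longest common subsequence and $d_{\rm ed}$ for the insertion/deletion distance.

**Definition I.1.** For a vector $\boldsymbol\alpha$ of $n$ distinct points of $\Sigma$,
$$\mathrm{RS}_{n,k}(\boldsymbol\alpha)=\{(f(\alpha_1),\dots,f(\alpha_n)) : f\in\Sigma[X],\ \deg f<k\}.$$

All our evaluation vectors are orderings of $\gamma,\gamma^2,\dots,\gamma^n$.

**Definition I.2.** Suppose that $\boldsymbol y\in\Sigma^m$ is obtained from $\boldsymbol c\in\Sigma^n$ by insdel errors. The *error pattern* consists of $m$, the set $S\subseteq[m]$ of *survivors*, and the increasing map $\iota:S\to[n]$ that sends each survivor to its *source*. Thus $y_j=c_{\iota(j)}$ for $j\in S$. The positions outside $S$ are *inserted*.

We use the classical errors-and-erasures decoder [13] in the following form.

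**Fact I.3.** A codeword of an $[n,k]$ RS code can be recovered in polynomial time from a partially erased word in which the number of correct symbols exceeds the number of incorrect symbols by at least $k$.

### B. Our Results

We prove the following statements.

- **Adversarial errors.** There are absolute constants $R_0,\delta>0$ such that, for $k\le R_0n$, a randomized ordering gives an $[n,k]_q$ RS code that is uniquely decodable from $\delta n$ insdel errors in deterministic polynomial time. The construction fails with probability $2^{-\Omega(n)}$. When it succeeds, the decoder is correct for every codeword and every error pattern (Theorem III.2).
- **Probabilistic channels.** Consider the Davey–MacKay channel with insertion and deletion probabilities $P_{\rm i},P_{\rm d}$, where $P_{\rm i}+P_{\rm d}<1$. For every rate below $(1-P_{\rm i}-P_{\rm d})/(1-P_{\rm i})$, there are RS codes over fields of size $n^{O(1)}$ with a polynomial-time decoder whose error probability, averaged over messages, is $n^{-\omega(1)}$. No larger rate is achievable by any code (Corollary IV.6).
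- **Adversarial deletions for most codewords.** For $0<R<\theta\le1$, the same construction gives RS codes of rate $R$ in which all but an $n^{-\omega(1)}$ fraction of the codewords are efficiently recovered from any $\theta n$ surviving symbols (Corollary IV.5).

We know of no earlier polynomial-time decoder for RS codes over fields of polynomial size with both $k$ and the number of insdel errors linear in $n$. Unlike the decoder of [9], ours require specially ordered evaluation points. The exponents in the running times are large.

Several ingredients come from earlier work. Lemma II.3 is interpolation with multiplicities, in the line of [14]–[17]. Windows in a geometric progression underlie folded RS codes [17], and logarithmically many variables appear in [18]. Higher-order vanishing has been used to build distinguishers in the cryptanalysis of the McEliece system [19], [20]. Lemma II.2 adapts the proof of the Schwartz–Zippel lemma [21]. Lemma III.3 is a weak binary form of the self-matching property of [1].

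## II. Learning a Local Test via Interpolation

This section develops the tool that both decoders share. Fix a constant $D$.

**Definition II.1.** A *test* is a nonzero polynomial $Q(Y_1,\dots,Y_s)$ over $\mathbb F_q$, where each $Y_j$ is a group of $M$ variables and $Q$ has total degree at most $D$ in each group. A word over $\Sigma$ *passes* $Q$ if $Q$ vanishes on all of its subsequences of length $s$.

Every subsequence of a passing word also passes, and so does every word shorter than $s$. We first show that a long passing word is predictable, whatever the test is.

**Lemma II.2.** Let $Q$ be a test. To every word $\boldsymbol u$ one can assign a set $\mathrm{Pred}_Q(\boldsymbol u)\subseteq\Sigma$, contained in the zero set of a nonzero $M$-variate polynomial of degree at most $D$, such that the following holds. If $\boldsymbol z$ passes $Q$, then
$$z_j\in\mathrm{Pred}_Q(z_1,\dots,z_{j-1})$$
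for all but at most $s-1$ indices $j$.

*Proof:* Scan the word from left to right. Maintain a subsequence $(a_1,\dots,a_r)$, initially empty, such that $Q(a_1,\dots,a_r,Y_{r+1},\dots,Y_s)$ is not the zero polynomial. While $r<s$, the current prediction is
$$\{a\in\Sigma: Q(a_1,\dots,a_r,a,Y_{r+2},\dots,Y_s)\equiv0\}.$$
Expand $Q(a_1,\dots,a_r,Y_{r+1},\dots,Y_s)$ in the variables of $Y_{r+2},\dots,Y_s$. Any nonzero coefficient is a polynomial in $Y_{r+1}$ of degree at most $D$ that vanishes on the prediction.

If the next symbol is outside the prediction, append it to the subsequence. This preserves the invariant. If $r$ reaches $s$, let all later predictions be empty. In that case $Q(a_1,\dots,a_s)\ne0$, so the word does not pass. Hence at most $s-1$ symbols of a passing word are appended. ∎

We call the indices with $z_j\in\mathrm{Pred}_Q(z_1,\dots,z_{j-1})$ *predicted*. Each prediction has at most $Dq^{M-1}$ elements, and a passing word of length $2s$ has at least $s$ predicted indices.

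Next we construct tests. A *hint* is a pair $(A,\boldsymbol z)$ with $A\subseteq[s]$ and $\boldsymbol z\in\Sigma^A$. Given $K\ge2$ and $\eta\in(0,1)$, we need positive integers $M,\tau,D$ such that
$$\frac{\big(e(M+\tau)/\tau\big)^{\tau}}{\binom{M+D}{D}}<K^{-1/\eta}.\tag{1}$$
There are two useful ways to satisfy this condition.

- **(a)** Take $M=\tau=1$ and $D$ large. The left side is $2e/(D+1)$.
- **(b)** Take any $\tau$, set $D=\tau+1$, and take $M$ large. The left side is $O_\tau(1/M)$.

**Lemma II.3.** Assume (1). Let $\mathcal H$ be a set of at most $K^s$ hints, each with $|A|\ge\eta s$. In deterministic polynomial time one can compute a test $Q$ with the following property. Let $g_1,\dots,g_s\in\Sigma[X]$ have degree less than $k$. Suppose that there are distinct points $x_i\in\mathbb F_q$ and sets $A_i$ such that
$$\big(A_i,(g_j(x_i))_{j\in A_i}\big)\in\mathcal H\ \text{ for all } i,\qquad \tau\sum_i|A_i|\ge sDk .$$
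Then $Q(g_1(X),\dots,g_s(X))\equiv0$.

*Proof:* Put $N=\binom{M+D}{D}$. The polynomial $Q$ has $N^s=n^{O(1)}$ unknown coefficients. For a hint $(A,\boldsymbol z)$ with $|A|=a$, substitute $z_j+Y_j$ for $Y_j$ for each $j\in A$. Require that the result contain no monomial whose total degree in the groups indexed by $A$ is less than $\tau a$. The number of these homogeneous linear conditions is at most
$$\binom{Ma+\tau a}{\tau a}N^{s-a}\le\Big(\frac{e(M+\tau)}{\tau}\Big)^{\tau a}N^{s-a}<K^{-a/\eta}N^s\le K^{-s}N^s .$$
In total there are fewer conditions than unknowns, so Gaussian elimination finds a nonzero solution.

Every coordinate of $g_j(X)-g_j(x_i)$ is divisible by $X-x_i$. Therefore $Q(g_1(X),\dots,g_s(X))$ is divisible by $(X-x_i)^{\tau|A_i|}$ for every $i$. Its degree is at most $sD(k-1)<\tau\sum_i|A_i|$, so it is zero. ∎

A window of length $O(\log n)$ has only polynomially many alignments. We can therefore supply all of them as hints.

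**Proposition II.4.** For every integer $C\ge1$ and every $\eta\in(0,1)$, there is a constant $K=K(C,\eta)$ such that, for all constants $M,\tau,D$ satisfying (1), there is a deterministic polynomial-time algorithm $\mathtt{Learn}$ as follows.

Its input is a word $\boldsymbol z$ over $\Sigma$ of length at most $Cn$, a set $I\subseteq[n]$, and distinct exponents $\lambda_i\in[n]$ with $|\lambda_i-i|\le Cs$ for $i\in I$. Its output is a test $Q$. If $\deg f<k$ and
$$\mathrm{LCS}\big((f(\gamma^{\lambda_i}))_{i\in I},\,\boldsymbol z\big)\ge Dk/\tau+3\eta n,\tag{2}$$
then $(f(\gamma^{u_1}),\dots,f(\gamma^{u_w}))$ passes $Q$ for all integers $u_1<\dots<u_w\le u_1+Cs$.

*Proof:* Let $V=\lceil3C^2/\eta\rceil s$, and for $x\in[n]$ let $I_x=I\cap[x-Cs,\,x+2Cs]$. Choose, in all possible ways, an index $x\in[n]$ and three sets of the same size, which must be at least $\eta s$:

- a subset of $I_x$;
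- a set of positions of $\boldsymbol z$ that lies within $V$ consecutive positions;
- a set $A\subseteq[s]$.

Pair the first two sets in increasing order. Sort the chosen symbols of $\boldsymbol z$ by the exponents $\lambda_i$ of their partners, and place them in $A$ in that order. This produces at most $Cn^2\,2^{3Cs+1+V+s}\le K^s$ hints, where $K$ depends only on $C$ and $\eta$. The algorithm returns the test of Lemma II.3.

Now assume (2). There are a set $T\subseteq I$ with $|T|\ge Dk/\tau+3\eta n$ and an increasing map $\psi$ on $T$ such that $z_{\psi(i)}=f(\gamma^{\lambda_i})$. It suffices to treat $w=s$. Put $d_j=u_j-u_1\in[0,Cs]$ and $g_j(X)=f(\gamma^{d_j}X)$. For $x\in[n]$, let
$$A_x=\{j\in[s]: x+d_j=\lambda_i\text{ for some }i\in T\}.$$
For each $j$, every $i\in T$ with $\lambda_i>Cs$ contributes to one set $A_x$. Hence $\sum_x|A_x|\ge s(|T|-Cs)$.

Call $x$ *wide* if two values of $\psi$ on $T\cap I_x$ differ by at least $V$. Two consecutive elements of $T$ lie together in at most $3Cs$ of the sets $I_x$, and the increments of $\psi$ sum to at most $Cn$. So the number of wide $x$ is at most $3C^2sn/V\le\eta n$.

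If $x+d_j=\lambda_i$ with $i\in T$, then $i\in I_x$ and $g_j(\gamma^x)=z_{\psi(i)}$. Consequently, if $x$ is not wide and $|A_x|\ge\eta s$, then $(A_x,(g_j(\gamma^x))_{j\in A_x})$ is one of our hints. The sum of $|A_x|$ over these $x$ is at least
$$s(|T|-Cs-2\eta n)\ge sDk/\tau .$$
The points $\gamma^x$, $x\in[n]$, are distinct, so Lemma II.3 gives $Q(g_1(X),\dots,g_s(X))\equiv0$. Substituting $X=\gamma^{u_1}$ completes the proof. ∎

The conclusion holds for all windows, including those that contributed nothing to $\boldsymbol z$. A test can thus be learned from one part of the received word and applied to another.

## III. Decoding Adversarial Insdels via Local Tests

In this section $M=\tau=1$, so the alphabet is $\mathbb F_q$. We fix
$$\varepsilon=10^{-4},\qquad \delta=\varepsilon/4,\qquad C=2/\varepsilon,\qquad \eta=\varepsilon^2/4 .$$
We choose $D$ by (a) for $K=K(C,\eta)$, and we set
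$$R_0=\frac{2^{-4/\varepsilon}}{32D^2}.$$
For $k\le R_0n$ we have $k\le\varepsilon n/2$ and $Dk+3\eta n\le\varepsilon^2n$.

**Construction III.1.** Choose $\boldsymbol b\in\{0,1\}^n$ uniformly at random, and let $n_1$ be its weight. The positions with $b_i=1$ are called *ordered*. They receive the points $\gamma,\gamma^2,\dots,\gamma^{n_1}$ from left to right. The other positions are called *shuffled*. They receive $\gamma^{n_1+1},\dots,\gamma^n$ in a uniformly random order. Let $\boldsymbol\alpha$ be the resulting vector.

A survivor is called ordered or shuffled according to its source. The decoder will tell the two kinds apart, and this gives it a noisy copy of $\boldsymbol b$.

We cut $[m]$ into consecutive *pieces* of length $W=s/\varepsilon$, where the last piece may be shorter. The *frequency* of a symbol is its number of occurrences in $\boldsymbol y$. In this section, $\mathtt{Learn}(\boldsymbol z)$ always uses $I=[n]$ and $\lambda_i=i$, so its output depends on $\boldsymbol z$ alone.

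**Algorithm 1: $\mathtt{Decode}$-$\mathtt{Adversarial}$**

*Input:* $\boldsymbol y\in\mathbb F_q^m$ with $|m-n|\le\delta n$. *Output:* a codeword.

1. If some symbol has frequency above $n/2$, return the constant codeword with that symbol.
2. Sort the positions $j\in[m]$ by nonincreasing frequency of $y_j$. Cut the sorted list into groups $G_1,G_2,\dots$ of exactly $L=\lfloor\varepsilon n\rfloor$ positions, leaving fewer than $L$ over. Put $E_r=[m]\setminus(G_1\cup\dots\cup G_r)$.
3. For each group $G_r$, compute $Q_r=\mathtt{Learn}(\boldsymbol y_{G_r})$. In each piece $P$, find a largest set $U\subseteq P\cap E_r$ such that $\boldsymbol y_U$ passes $Q_r$. Let $U_r$ be the union of these sets.
4. Let $\boldsymbol\ell\in\{0,1\}^m$ be the indicator vector of a largest set among the $U_r$.
5. Find a longest common subsequence of $\boldsymbol\ell$ and $\boldsymbol b$, given by an increasing partial map $\mu$ from $[m]$ to $[n]$. Set $w_{\mu(j)}=y_j$, and erase the other coordinates of $\boldsymbol w$.
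6. Decode $\boldsymbol w$ by Fact I.3.

**Theorem III.2.** Let $k\le R_0n$. With probability $1-2^{-\Omega(n)}$ over Construction III.1, the following holds. For every $\boldsymbol c\in\mathrm{RS}_{n,k}(\boldsymbol\alpha)$ and every $\boldsymbol y$ with $d_{\rm ed}(\boldsymbol c,\boldsymbol y)\le\delta n$, Algorithm 1 returns $\boldsymbol c$. Its running time is $n^{O(1)}$.

We need one lemma for each source of randomness. A *self-matching* of $\boldsymbol b$ is a sequence of pairs $(i,i')$, strictly increasing in both coordinates, with $b_i=b_{i'}$ for every pair.

**Lemma III.3.** With probability $1-2^{-\Omega(n)}$, we have $n/3\le n_1\le2n/3$, and every self-matching of $\boldsymbol b$ with at least $0.994n$ pairs has fewer than $n/4$ pairs with $i\ne i'$.

*Proof:* The bound on $n_1$ is Chernoff's inequality. An increasing sequence of at least $0.994n$ pairs is determined by two subsets of $[n]$, each omitting at most $0.006n$ elements. So there are at most $2^{2H_2(0.006)n}\le2^{n/8}$ such sequences, where $H_2$ is the binary entropy function.

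An increasing injection has no cycles other than fixed points. The pairs with $i\ne i'$ therefore form disjoint paths, and their constraints $b_i=b_{i'}$ are independent. If there are at least $n/4$ of them, they all hold with probability at most $2^{-n/4}$. A union bound finishes the proof. ∎

The next lemma is the core of the argument. The adversary knows the code and influences the tests. However, a test learned from one group has a short description, so it cannot predict much of the shuffle.

**Lemma III.4.** Fix $\boldsymbol b$ with $n_1\le2n/3$. With probability at least $1-2^{-n}$ over the order of the shuffled points, the following holds. For every nonconstant $f$ of degree less than $k$, and every way of obtaining $\boldsymbol y$ from its codeword by at most $\delta n$ insdel errors, each set $U_r$ contains at most $11\varepsilon n$ shuffled survivors.

*Proof:* Let $h=\lceil4\varepsilon n/s\rceil$. A *certificate* consists of:

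- an integer $\varphi\in[2n]$ and a set $H\subseteq\mathbb F_q$ with $|H|\le2n/\varphi$;
- a word $\boldsymbol z\in H^L$;
- a polynomial $f$ of degree less than $k$ that takes values in $H$ on at least $k$ of the points $\gamma,\dots,\gamma^n$;
- a set $\Omega\subseteq\{\gamma,\dots,\gamma^n\}$ on which $f$ takes no value more than $\min(\varphi,k)$ times;
- a set $B$ of $2hs$ shuffled positions, which we cut from left to right into $h$ *chunks* of size $2s$.

The certificate is *realized* if $\alpha_i\in\Omega$ for all $i\in B$ and, for each chunk, the word $(f(\alpha_i))_i$ on that chunk passes $\mathtt{Learn}(\boldsymbol z)$.

*A violation yields a realized certificate.* Suppose that $U_r$ contains more than $11\varepsilon n$ shuffled survivors. Within each piece, cut them into consecutive runs of size $2s$ and discard the remainder. This discards at most $2s(m/W+1)\le3\varepsilon n$ of them, so at least $h$ runs remain. Each run passes $Q_r$. Let $B$ be the set of sources of the first $h$ runs. Since $\iota$ is increasing, the chunks of $B$ correspond to these runs.

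Let $\boldsymbol z=\boldsymbol y_{G_r}$, let $\varphi$ be the least frequency of a symbol of $\boldsymbol z$, and let $H$ be the set of symbols of frequency at least $\varphi$. Then $|H|\le m/\varphi\le2n/\varphi$. The group $G_r$ contains at least $L-\delta n\ge k$ survivors, so $f$ takes values in $H$ on at least $k$ points.

Finally, let $\Omega=\{\alpha_i:i\in B\}$. The symbols at positions in $E_r$ have frequency at most $\varphi$, so $f$ takes no value more than $\varphi$ times on $\Omega$. It takes no value more than $k$ times because it is nonconstant.

*The probability of one certificate.* Fix a certificate, and hence its test. If it is realized, then by Lemma II.2 some $hs$ positions of $B$ are predicted within their chunks. There are at most $2^n$ choices for this set, and we fix one.

Reveal the points $\alpha_i$, $i\in B$, from left to right. Each is uniform among at least $n/3-2hs\ge n/4$ remaining points. At a predicted position, $f(\alpha_i)$ must lie in a set of at most $D$ values that is determined by the earlier points. At most $D\min(\varphi,k)\le D\sqrt{\varphi k}$ points of $\Omega$ qualify. So the certificate is realized with probability at most
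$$2^n\big(4D\sqrt{\varphi k}/n\big)^{hs}.$$

*The number of certificates.* Fix $\varphi$. There are at most $2^{2n}$ choices for $H$, at most $|H|^L$ for $\boldsymbol z$, at most $2^n|H|^k$ for $f$, and at most $2^n$ for each of $\Omega$ and $B$. Since $L+k\le2\varepsilon n\le hs/2$, the total is at most $2^{5n}(2n/\varphi)^{hs/2}$.

When we multiply the two bounds, $\varphi$ cancels. Summing over $\varphi$, the probability that some certificate is realized is at most
$$2n\cdot2^{6n}\Big(\frac{32D^2k}{n}\Big)^{hs/2}\le2n\cdot2^{6n}\big(2^{-4/\varepsilon}\big)^{2\varepsilon n}\le2^{-n}.\qquad∎$$

*Proof of Theorem III.2:* There are at most $2/\varepsilon$ groups. A piece has at most $2^W=n^{O(1)}$ subsets, so Step 3 can be done by exhaustive search. All steps therefore take polynomial time.

Assume the conclusions of Lemmas III.3 and III.4. Let $f$ be the message, and fix an error pattern with at most $\delta n$ errors. If $f$ is constant, Step 1 returns $\boldsymbol c$. Otherwise every frequency is at most $k+\delta n<n/2$, and the algorithm continues.

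*Some set $U_r$ is large.* Let $G_r$ be the first group that contains at least $\varepsilon^2n$ ordered survivors. Such a group exists, since otherwise the number of ordered survivors would be at most $2\varepsilon n+L<n/3-\delta n$. By the choice of $r$, at most $3\varepsilon n$ ordered survivors lie outside $E_r$.

The ordered survivors in $G_r$ form a common subsequence of $\boldsymbol y_{G_r}$ and $(f(\gamma^i))_{i\in[n]}$. Hence (2) holds for $Q_r$.

Call a piece *long* if more than $W$ symbols were deleted between its first and last survivors. Long pieces contain at most $\delta n$ positions in total. In any other piece, the ordered survivors have increasing exponents that differ by at most $2W=Cs$. By Proposition II.4, those in $E_r$ form a word that passes $Q_r$. It follows that
$$|U_r|\ge n_1-2\delta n-3\varepsilon n .$$

*The labels are mostly correct.* The set chosen in Step 4 is at least this large. It contains at most $\delta n$ inserted positions and, by Lemma III.4, at most $11\varepsilon n$ shuffled survivors. Thus it misses at most $3\delta n+14\varepsilon n$ ordered survivors. The set $S'=\{j\in S:\ell_j=b_{\iota(j)}\}$ therefore has size at least
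$$n-\delta n-(3\delta n+14\varepsilon n)-11\varepsilon n=(1-26\varepsilon)n .$$

*The alignment is mostly correct.* The restriction of $\iota$ to $S'$ gives a common subsequence of $\boldsymbol\ell$ and $\boldsymbol b$. So the domain of $\mu$ also has size at least $(1-26\varepsilon)n$. This domain meets $S'$ in at least
$$2(1-26\varepsilon)n-(1+\delta)n\ge0.994n$$
positions $j$. The corresponding pairs $(\iota(j),\mu(j))$ form a self-matching of $\boldsymbol b$. By Lemma III.3, at least $0.744n$ of them satisfy $\mu(j)=\iota(j)$.

Hence $\boldsymbol w$ has at least $0.744n$ correct symbols and at most $0.256n$ incorrect ones, and Step 6 returns $\boldsymbol c$. ∎

**Remark III.5.** For $n=q-1$, the code in Theorem III.2 is the primitive RS code with its coordinates permuted. Its field, its rate and its Hamming distance are unchanged, and the encoder only needs a fixed interleaver.

**Remark III.6.** We have not optimized the constants, and $R_0$ is extremely small. The theorem does not approach the half-Singleton bound, and it does not give a deterministic construction. We leave both questions open.

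## IV. Probabilistic Channels

When the message and the inserted symbols are random, the same tests reach the optimal rate. Here all the evaluation points stay close to their place in the progression, and the randomness comes from local permutations.

**Construction IV.1.** Partition $[n]$ into consecutive *blocks* with lengths in $[s,2s)$. Let $\sigma$ permute each block uniformly and independently, and set $\alpha_i=\gamma^{\sigma(i)}$. The code is $\mathrm{RS}_{n,k}(\boldsymbol\alpha)$ over $\Sigma=\mathbb F_{q^M}$, with $k=\lfloor Rn\rfloor$.

We analyze a model that contains both channels of [9]. Fix $\theta\in(0,1]$ and an integer $\Lambda\ge1$. An error pattern is *admissible* if $m\le\Lambda n$ and $|S|\ge\theta n$. The inserted symbols are read from a uniformly random word $\boldsymbol\rho\in\Sigma^{\Lambda n}$, so that $y_j=\rho_j$ for $j\notin S$. The pattern itself may be chosen by an adversary who knows $\sigma$, $\boldsymbol\rho$ and the message.

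### A. The Decoder

Given $0<R<\theta$, we choose the parameters in the following order. First set
$$\varepsilon=\eta=\frac{\theta-R}{6},\qquad \kappa=\frac{4\Lambda}{\varepsilon^2},\qquad W=\Big\lceil\frac{50\Lambda\kappa}{\varepsilon}\Big\rceil s,\qquad \Delta=\Big\lceil\frac1\varepsilon\Big\rceil W,\qquad C=\frac\Delta s+4 .$$
Note that $C\ge\Lambda$. Then take $\tau=\lceil1/\varepsilon\rceil$ and $D=\tau+1$, and choose $M$ by (b) for $K=K(C,\eta)$. These choices give
$$Dk/\tau+3\eta n\le(\theta-2\varepsilon)n.\tag{3}$$

Cut $[n]$ into intervals $I$, and $[m]$ into intervals $J$, of length $\lfloor\varepsilon n\rfloor$. A pair $(I,J)$ is a *cell*, and there are at most $\kappa$ cells. Separately, cut $[m]$ into pieces of length $W$. In each of these partitions the last part may be shorter.

A *claim* for a piece $P$ is an increasing map $\mu$ from a subset of $P$ to $[n]$ whose image has diameter at most $\Delta$. Its *word* lists the symbols $y_j$, for $j$ in its domain, in increasing order of $\sigma(\mu(j))$. Each piece has at most $n2^{\Delta+1+W}=n^{O(1)}$ claims.

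**Algorithm 2: $\mathtt{Decode}$-$\mathtt{Random}$**

*Input:* $\boldsymbol y\in\Sigma^m$ with $m\le\Lambda n$. *Output:* a codeword.

1. For each cell $(I,J)$, compute a test $Q_{I,J}$ by running $\mathtt{Learn}$ on the word $\boldsymbol y_{[m]\setminus J}$, the set $[n]\setminus I$, and the exponents $\lambda_i=\sigma(i)$.
2. For each piece, choose a claim with largest domain among those whose word passes all the tests $Q_{I,J}$.
3. If exactly one chosen pair $(j,\mu(j))$ has $\mu(j)=i$, set $w_i=y_j$. Otherwise erase $w_i$.
4. Decode $\boldsymbol w$ by Fact I.3.

A chosen pair $(j,\mu(j))$ is *correct* if $j\in S$ and $\mu(j)=\iota(j)$. Otherwise it is *wrong*.

Call $f$ *generic* if no nonzero $M$-variate polynomial of degree at most $D$ vanishes at $f(\gamma^u)$ for $\sqrt s$ or more exponents $u$ in one block.

**Lemma IV.2.** A uniformly random $f$ of degree less than $k$ is generic with probability $1-n^{-\omega(1)}$.

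*Proof:* The values of $f$ at any $\lceil\sqrt s\,\rceil\le k$ distinct points are independent and uniform. A fixed nonzero polynomial of degree at most $D$ vanishes at each of them with probability at most $D/q$. A union bound over blocks, polynomials and sets of exponents bounds the failure probability by
$$n\,q^{\binom{M+D}{D}}\,(2sD/q)^{\lceil\sqrt s\,\rceil}=n^{-\omega(1)}.\qquad∎$$

**Proposition IV.3.** Fix a generic $f$. With probability $1-2^{-\omega(n)}$ over $\sigma$ and $\boldsymbol\rho$, Algorithm 2 chooses at most $\varepsilon n$ wrong pairs for every admissible pattern.

*Proof:* Suppose that some admissible pattern leads to more than $\varepsilon n$ wrong pairs. We extract many of them whose randomness is independent of one particular test.

For a cell $(I,J)$, let $Z_{I,J}$ be the union of the blocks that lie inside $I$ and all of whose surviving symbols arrive in $J$. Each cut point of the two interval partitions splits at most one block. So only $O(1)$ blocks belong to no $Z_{I,J}$, and we discard the $O(s)$ wrong pairs whose sources lie in them. By averaging, there are a cell $(I,J)$ and at least $\varepsilon n/(3\kappa)$ wrong pairs that are all of the same one of the following two types:

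1. $j$ is inserted and $j\in J$;
2. $j$ is a survivor and $\iota(j)\in Z:=Z_{I,J}$.

For type 2, color $[n]$ with two colors at random. Keep the pairs for which $\iota(j)$ has the first color and $\mu(j)$ has the second. Since $\iota(j)\ne\mu(j)$, some coloring keeps at least a quarter of the pairs. After this step, no kept source $\iota(j)$ equals a kept image $\mu(j')$.

For either type, cut the remaining pairs of each piece into consecutive *chunks* of size $2s$ and discard the remainder. At least $\varepsilon n/(12\kappa)$ pairs were present, and at most $2s(\Lambda n/W+1)\le\varepsilon n/(24\kappa)$ are discarded. Thus $h$ chunks remain, where
$$hs\ge\beta n,\qquad\beta=\varepsilon/(48\kappa).$$
Each chunk is a restriction of a chosen claim, so its word passes $Q_{I,J}$. By Lemma II.2, at least $\beta n$ of the retained pairs are predicted within their chunks.

A *certificate* records the pattern, the cell, the type, the retained pairs, and a set of at least $\beta n$ retained pairs that are declared to be predicted. The retained pairs in each piece form a claim, so they can be chosen in at most
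$$(n2^{\Delta+1+W})^{\Lambda n/W+1}=2^{O(n)}$$
ways. The other data also have $2^{O(n)}$ possibilities. It remains to show that, for a fixed certificate, all the declared pairs are predicted with probability $2^{-\omega(n)}$.

*Type 1.* Condition on $\sigma$ and on all the symbols $\rho_j$ outside the chunks. The chunks lie in $J$, so this determines $Q_{I,J}$. It also determines the order of the word of each chunk. Reveal the remaining symbols in that order. Each falls in its prediction with conditional probability at most $D/q$. The probability is therefore at most $(D/q)^{\beta n}$.

*Type 2.* Condition on $\boldsymbol\rho$ and on $\sigma$ outside $Z$. This determines $Q_{I,J}$, because $Z\subseteq I$ and no survivor outside $J$ has its source in $Z$. The restriction of $\sigma$ to $Z$ is uniform among at least $(s/e)^{|Z|}$ possibilities. We count those for which all the declared pairs are predicted.

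First specify $\sigma(i)$ at each $i\in Z$ that is not a retained source, in at most $2s$ ways each. All the values $\sigma(\mu(j))$ are now known, so the order of the word of each chunk is known. Next specify the values $\sigma(\iota(j))$ in that order. Each has at most $2s$ possibilities.

For a declared pair, however, $f(\gamma^{\sigma(\iota(j))})$ must lie in a prediction that is determined by the earlier choices. As $f$ is generic, this leaves fewer than $\sqrt s$ possibilities. So the count is at most $(2s)^{|Z|}s^{-\beta n/2}$, and the probability is at most $(2e)^ns^{-\beta n/2}$.

Both bounds are $2^{-\omega(n)}$, which proves the proposition. ∎

**Theorem IV.4.** For all $0<R<\theta\le1$ and every integer $\Lambda\ge1$, there is a constant $M$ such that the following holds for Construction IV.1. With probability $1-n^{-\omega(1)}$ over $\sigma$, $\boldsymbol\rho$ and a uniformly random message, Algorithm 2 returns the transmitted codeword for every admissible pattern. Its running time is $n^{O(1)}$.

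Moreover, for every $\theta$ and $\Lambda$ there is a rate $R>0$ for which the same holds with $M=1$.

*Proof:* The algorithm computes a constant number of tests and examines polynomially many claims, so it runs in polynomial time. Assume that $f$ is generic and that the conclusion of Proposition IV.3 holds. Fix an admissible pattern.

Removing $I$ and $J$ destroys at most $2\varepsilon n$ of the pairs $(j,\iota(j))$. By (3), condition (2) therefore holds for every test $Q_{I,J}$.

Consider a piece whose sources have diameter at most $\Delta$. The restriction of $\iota$ to this piece is a claim. Its word consists of values $f(\gamma^u)$ at increasing exponents that differ by at most $\Delta+4s=Cs$. By Proposition II.4, it passes all the tests. So the claim chosen for this piece is at least as large.

The diameters of the source sets of all the pieces sum to at most $n$. Hence the other pieces contain at most $Wn/\Delta\le\varepsilon n$ positions. It follows that at least $(\theta-\varepsilon)n$ pairs are chosen, and at most $\varepsilon n$ of them are wrong.

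Give a coordinate $i$ of $\boldsymbol w$ the score $1$, $-1$ or $0$ according to whether it is correct, incorrect or erased. At most one correct pair has image $i$. By Step 3, the score of $i$ is at least the number of correct pairs with image $i$ minus the number of wrong pairs with image $i$. The total score is thus at least $(\theta-3\varepsilon)n\ge k$, and Fact I.3 recovers the codeword.

For the last statement, take $\varepsilon=\eta=\theta/12$ and define $\kappa,W,\Delta,C$ as before. Choose $M=\tau=1$ and $D$ by (a), and put $R=\theta/(2D)$. Then (3) holds again, and the argument is unchanged. ∎

### B. The Deletion Channel

Without insertions, $\boldsymbol\rho$ plays no role. Applying Markov's inequality to Theorem IV.4 with $\Lambda=1$ gives the following.

**Corollary IV.5.** For all $0<R<\theta\le1$ there is a constant $M$ such that, with probability $1-n^{-\omega(1)}$ over $\sigma$, Algorithm 2 recovers all but an $n^{-\omega(1)}$ fraction of the codewords from every subsequence of length at least $\theta n$.

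In particular, every rate below $1-P_{\rm d}$ is achieved on the deletion channel with deletion probability $P_{\rm d}$, for uniformly random messages. When $R>\theta/2$, the half-Singleton bound shows that some codewords must be excluded in Corollary IV.5.

### C. The Davey–MacKay Channel

As in [9], we consider this channel without substitutions. While a symbol waits to be sent, one of three events occurs:

- with probability $P_{\rm i}$, a uniformly random symbol is inserted and the waiting symbol stays in the queue;
- with probability $P_{\rm d}$, the waiting symbol is deleted;
- with probability $1-P_{\rm i}-P_{\rm d}$, it is delivered.

We assume $P_{\rm i}+P_{\rm d}<1$, and we place no limit on the length of insertion bursts. Each symbol survives independently with probability
$$\theta^*=\frac{1-P_{\rm i}-P_{\rm d}}{1-P_{\rm i}}.$$

**Corollary IV.6.** For every $0<R<\theta^*$ there is a constant $M$ such that, with probability $1-n^{-\omega(1)}$ over $\sigma$, Algorithm 2 has average error probability $n^{-\omega(1)}$ on this channel. For some positive rate, the same holds with $M=1$. No family of codes of rate bounded above $\theta^*$ has vanishing average error probability.

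*Proof:* Fix $\theta\in(R,\theta^*)$ and an integer $\Lambda>1/(1-P_{\rm i})$. The number of survivors is binomial with mean $\theta^*n$. The output length is at most $n$ plus a sum of $n$ independent geometric variables, each of mean $P_{\rm i}/(1-P_{\rm i})$. By Chernoff's inequality, the pattern is admissible with probability $1-2^{-\Omega(n)}$. The inserted symbols have the same distribution as in our model. Theorem IV.4 and Markov's inequality now give the first two statements.

For the converse, reveal the error pattern to the receiver. The channel becomes an erasure channel, whose capacity is $\theta^*$ alphabet symbols per transmitted symbol. ∎

**Remark IV.7.** The results of this section concern random messages, whereas the guarantees in [9] and Theorem III.2 hold for every codeword. Our proof also needs $M$ to grow as $R$ approaches $\theta^*$. We do not know whether capacity can be approached in polynomial time with $M=1$.
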